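# Shortest monotone circuit walks are hard for every large constraint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circuits of a polytope $\{x: Ax\le b\}$ depend only on $A$. Black, Nöbel and Steiner proved that shortest monotone circuit walks are NP-hard to find on polygons, by writing a subset sum instance into the slopes of the edges. We show that the slopes do not matter. Fix a dimension $d\ge2$ and *any* polynomial-time constructible family of facet-normal matrices whose $n$-th member has at least $n$ rows. For every $\varepsilon>0$, it is NP-hard under Turing reductions to approximate the monotone circuit distance on this family within an additive error of $m^{1-\varepsilon}$, where $m$ is the number of facets. The instance is stored in $b$ alone. For families of two-column integer matrices whose $2\times 2$ minors are at most $m^{9/8}$ in absolute value, we also obtain NP-hardness of approximation within a factor of $m^{1-\varepsilon}$.

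## 1 Introduction

A circuit augmentation scheme solves a linear program over $P(A,b)=\{x\in\mathbb R^d: Ax\le b\}$ by repeatedly choosing an improving circuit of $A$ and following it as far as feasibility allows. The best that a pivot rule can achieve from a vertex $s$ for an objective $c$ is the *monotone circuit distance* $d^P_c(s)$, the least number of such steps that reaches an optimum.

This number is polynomially bounded, as Natura [Nat26] recently proved, but it is hard to compute. De Loera, Kafer and Sanità [DKS22] and Cardinal and Steiner [CS23] proved hardness and inapproximability for combinatorial polytopes of growing dimension; see also [BGKLS24]. For edge paths, hardness on simple polytopes is due to Black and Steiner [BS26] and, without monotonicity, independently to Dorfer [Dor26].

The closest work to ours is that of Black, Nöbel and Steiner [BNS25]. They showed that on polygons with $m$ edges, approximating $d^P_c(s)$ within a factor of $m^{1-\varepsilon}$ is NP-hard. Neither the dimension nor the exponent can be improved. Their reduction does, however, need control of the matrix: each number of a subset sum instance becomes the slope of an edge. So $A$ changes with the instance and has exponentially large entries.

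This leaves room for positive results. Much of the theory of circuits gives guarantees that depend on $A$ alone and hold for all $b$, such as the bounds in terms of circuit imbalances in [ENV22, DKNV24]. One might hope that shortest walks in fixed dimension become tractable when $A$ has small entries, or is generic, or has been preprocessed. To address all such conditions at once, we fix the matrices in advance.

Call $A\in\mathbb Q^{m\times d}$ *admissible* if no row is zero, no row is a positive multiple of another, and $Ax\le0$ implies $x=0$. These are exactly the matrices of facet normals of rational $d$-polytopes. Call $b$ *irredundant* if $P(A,b)$ is $d$-dimensional and every inequality defines a facet. A *matrix family* is a sequence $\mathcal A=(A_n)$ of admissible matrices with $d$ columns such that $A_n$ has at least $n$ rows and can be computed in time polynomial in $n$.

> **Monotone Circuit Distance on $\mathcal A$**
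>
> **Input:** A member $A$ of $\mathcal A$ with $m$ rows, an irredundant $b\in\mathbb Q^m$, a vertex $s$ of $P=P(A,b)$, and $c\in\mathbb Q^d$.
>
> **Output:** $d^P_c(s)$.

### Our results.

**Hardness for every matrix family.** Our main result is that no choice of $\mathcal A$ helps.

**Theorem 1.** *Fix $d\ge2$, $\varepsilon>0$ and any matrix family $\mathcal A$ with $d$ columns. Approximating Monotone Circuit Distance on $\mathcal A$ within an additive error of $m^{1-\varepsilon}$ is NP-hard under polynomial-time Turing reductions.*

On a polygon, a monotone edge path has fewer than $m$ steps, so the exponent is optimal for $d=2$. Some lower bound on the number of rows is also needed, since exhaustive search takes polynomial time when $m$ and $d$ are bounded.

**Approximation hardness for small minors.** For well-conditioned matrices we recover the full multiplicative gap of [BNS25].

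**Theorem 2.** *Fix $\varepsilon>0$ and any matrix family of two-column integer matrices whose $2\times2$ minors are at most $m^{9/8}$ in absolute value. On this family it is NP-hard, under many-one reductions, to distinguish $d^P_c(s)\le m^{\varepsilon}$ from $d^P_c(s)\ge m/20$.*

Here and below we may assume $\varepsilon<1$. Theorem 2 applies, for example, to the polygons
$$\{(x,y):\ y\le b_*,\ \ jx-y\le b_j\ \text{ for } j=-n,\dots,n\}.$$
In both theorems the optimum is unique and $c$ depends only on $A$. The entries of $b$ have polynomially many bits; we do not claim strong NP-hardness.

**Extending to higher dimensions.** With $A$ prescribed, we cannot take a product with a simplex as in [BNS25]. Instead we realize the polygon as a face.

**Lemma 3 (∗).** *Fix $d\ge2$. From an admissible $A\in\mathbb Q^{m\times d}$ one can efficiently compute an admissible two-column matrix $\bar A$ with at least $m/(2\cdot37^{d-2})$ rows and the following property. Every instance for $\bar A$ with an irredundant right-hand side and a unique optimum can be efficiently converted into such an instance for $A$ with the same monotone circuit distance. The new objective depends only on $A$ and the old objective.*

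**Organization.** Section 2 states two geometric theorems and derives Theorems 1 and 2 from them. Section 3 proves the geometric theorems. Statements marked (∗) are proved in Appendix A.

## 2 Overview of the proof

**Definition 4.** A *circuit* of $A$ is a nonzero vector orthogonal to $d-1$ linearly independent rows. A *step* from $x\in P$ along a circuit $g$ ends at $x+\alpha g$, where $\alpha>0$ is maximal subject to staying in $P$. A *monotone circuit walk* is a sequence of steps, each strictly increasing $c^\top x$.

These notions are invariant under affine changes of coordinates. We will make inequalities facet-defining with the following device.

**Observation 5 (∗).** *For an admissible $A$ with rows $a_i$, an irredundant $b^\circ$ can be computed efficiently. For every nonempty polytope $Q$ and every $\eta>0$, the vector with entries $\max_{x\in Q}a_ix+\eta b^\circ_i$ is irredundant.*

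Our polygons encode a sequence of binary choices between affine maps of the line. For $\rho\in\mathbb Q_{>0}^N$, $\beta\in\mathbb Q^{[N]\times\{0,1\}}$ and $\sigma\in\{0,1\}^N$, put
$$F_{\rho,\beta}(\sigma)=\sum_{i=1}^N\beta_{i,\sigma_i}\prod_{j>i}\rho_j^{\sigma_j}.$$
A *$\rho$-query* is a pair $(\beta,I)$, where $I$ is a compact rational interval, possibly a point. It is *positive* if $F_{\rho,\beta}(\sigma)\in I$ for some $\sigma$, and *negative* otherwise. The matrix will dictate the *multipliers* $\rho$, while the query is ours to choose.

**Theorem 6.** *Let $A\in\mathbb Q^{m\times2}$ be admissible, and let $N,r\ge1$ be integers with $m\ge200rN$. One can efficiently compute an objective $c$, depending only on $A$, and vectors $\rho^{(1)},\dots,\rho^{(r)}\in\mathbb Q^N_{>0}$ with the following property. Given one $\rho^{(j)}$-query for each $j$, one can efficiently compute an irredundant $b$ and a vertex $s$ of $P=P(A,b)$ such that the optimum is unique and*

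1. *$d^P_c(s)\le r(3N+2)$ if all the queries are positive;*
2. *$d^P_c(s)\ge r(3N+3)$ if all the queries are negative.*

**Theorem 7.** *There is a constant $\gamma>0$ with the following property. Let $A\in\mathbb Z^{m\times2}$ be admissible with $2\times2$ minors at most $m^{9/8}$ in absolute value, and let $1\le N\le\gamma m^{1/8}$. One can efficiently compute an objective $c$, depending only on $A$, and a vector $\rho\in\mathbb Q^N_{>0}$ with all entries equal. Given $\beta$, one can then efficiently compute an irredundant $b$ and a vertex $s$ such that the optimum is unique and*

1. *$d^P_c(s)\le3N+1$ if the $\rho$-query $(\beta,\{0\})$ is positive;*
2. *$d^P_c(s)\ge m/20$ otherwise.*

If all multipliers were $1$, queries would express Subset Sum, which is NP-hard [Kar72]. The next lemma lets us replace multipliers by products and quotients of them.

**Lemma 8.** *Partition $[N]$ into consecutive blocks $B_1,\dots,B_n$. For each $j$ let $\kappa^j\in\{-1,0,1\}^{B_j}$ be nonzero, and put $\pi_j=\prod_{i\in B_j}\rho_i^{\kappa^j_i}$. From a $\pi$-query $(\beta',I)$ one can efficiently compute a $\rho$-query $(\beta,I)$ with the same answer.*

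*Proof.* For a pattern $\tau\in\{0,1\}^{B_j}$ put $\mu(\tau)=\prod_{i\in B_j}\rho_i^{\tau_i}$. Let $\varphi_\tau$ be the vector with entry $\prod_{i'\in B_j,\,i'>i}\rho_{i'}^{\tau_{i'}}$ in position $(i,\tau_i)$ for each $i\in B_j$, and zeros elsewhere. If $\sigma$ consists of the patterns $\tau_1,\dots,\tau_n$, then
$$F_{\rho,\beta}(\sigma)=\sum_j\langle\varphi_{\tau_j},\beta\rangle\prod_{j'>j}\mu(\tau_{j'}).$$
Let $\tau^{j,0}$ and $\tau^{j,1}$ indicate the entries $-1$ and $+1$ of $\kappa^j$, respectively, and call these two patterns *legal*. They satisfy $\mu(\tau^{j,1})/\mu(\tau^{j,0})=\pi_j$.

The legal patterns differ at some index $i$. A combination of their vectors with two nonzero coefficients is nonzero in both positions $(i,0)$ and $(i,1)$. Hence the two vectors are independent, and their span contains no other $\varphi_\tau$.

By independence, we can choose $\beta$ with
$$\langle\varphi_{\tau^{j,x}},\beta\rangle=\beta'_{j,x}\Big/\prod_{j'>j}\mu(\tau^{j',0})\qquad(j\in[n],\ x\in\{0,1\}).$$
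On sequences of legal patterns, $F_{\rho,\beta}$ now agrees with $F_{\pi,\beta'}$.

Within the coordinates of each block, take a basis of the orthogonal complement of the two legal vectors. List all these basis vectors as $w_1,w_2,\dots$, and add $\sum_h\Omega^hw_h$ to $\beta$. The values on legal sequences do not change. Every other value becomes a nonconstant polynomial in $\Omega$ whose coefficients have polynomial encoding length. A large $\Omega$ with polynomially many bits moves all those values outside $I$. ∎

*Proof of Theorem 2, assuming Theorem 7.* Let $a_1,\dots,a_n$ and a target $S$ be a Subset Sum instance, and put $N=2n$. Choose a member of the family of polynomial size with $N\le\gamma m^{1/8}$ and $3N+1\le m^\varepsilon$. Apply Lemma 8 with blocks of size two and $\kappa^j=(1,-1)$, so that every $\pi_j=1$. For a suitable $\beta'$ we have $F_{\pi,\beta'}(x)=\sum_ja_jx_j-S$. Theorem 7 finishes the reduction. ∎

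For a general matrix we cannot count on any product of multipliers being exactly $1$. The pigeonhole principle gives products exponentially close to $1$, and these would suffice. Finding them is a number balancing problem, and the guarantee of the differencing method [KK82] is too weak for our purpose. We therefore find them with the oracle itself. Products of a given accuracy yield an approximate subset sum solver, and that solver finds products of twice the accuracy.

*Proof of Theorem 1, assuming Theorem 6.* By Lemma 3 we may assume $d=2$; the constant-factor loss in the number of rows is absorbed by decreasing $\varepsilon$.

Consider a Subset Sum instance with at most $\nu$ positive integers of total less than $2^\nu$, where $\nu$ is large. Let $A=A_n$ for $n=\lceil\nu^{4/\varepsilon}\rceil$. Fix an integer $R\ge1$, polynomial in the encoding length of $A$, that bounds $|\log_2\rho_i|$ for every multiplier that Theorem 6 can produce from $A$. Define:

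- $B$ as the least integer $B\ge\nu$ with $2^B-1\ge2^{\nu+2}B^2R$;
- $C=35B^3R$;
- $h$ as the least positive integer with $2^h-1\ge2hC$;
- $N=2hB^2$ and $r=\lfloor m/(200N)\rfloor$.

Then $B=O(\nu)$, $2^h$ is polynomial in $\nu$, and $N=O(\nu^3)$. Since $m^\varepsilon\ge\nu^4$, we have $r>2m^{1-\varepsilon}$. By Theorem 6, one oracle call distinguishes $r$ positive queries from $r$ negative ones.

Split $[N]$ into $2B$ consecutive blocks, each made of $h$ groups of $B$ indices. An *$\eta$-calibration* specifies, for each vector $\rho=\rho^{(j)}$ and each block, a nonzero $\{-1,0,1\}$-vector $\kappa$ on the block with $|\sum_i\kappa_i\log_2\rho_i|\le\eta$. We use the values $\eta=2^{-t}/(2B)$ for $t=0,\dots,\nu+1$.

*A calibration gives a solver.* Suppose we have an $\eta$-calibration. Let $a_1,\dots,a_{2B}$ be rational numbers, let $J$ be an interval, and put $E=2B\eta\sum_j|a_j|$. Take $\beta'_{j,0}=0$ and $\beta'_{j,1}=a_j$. Since $|2^z-1|\le|z|$ for $|z|\le1$, each of the $r$ vectors $\pi$ given by the calibration satisfies
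$$\Big|F_{\pi,\beta'}(x)-\sum_ja_jx_j\Big|\le E\qquad\text{for all }x.$$
Apply Lemma 8 to each of them with $I=J+[-E,E]$. One oracle call then gives a test that accepts if some subset sum lies in $J$, and rejects if none lies within $2E$ of $J$.

If some subset sum lies in $J$, we can also find one within $4BE$ of $J$. Process the items in order, and test whether the choices made so far can be completed without the current item. If the test accepts, discard the item and enlarge the interval by $2E$ on each side. Otherwise take the item. In both cases a completion remains.

*The first calibration.* Pick $h$ indices in a block. The $2^h$ subset sums of their logarithms lie in an interval of length $hR$. Two of them therefore differ by at most $hR/(2^h-1)\le1/(2B)$. We find them by sorting the corresponding rational products, and let $\kappa$ be the difference of their indicator vectors.

*Halving $\eta$.* Suppose we have an $\eta$-calibration. Fix one vector $\rho$ and one group, and write $\alpha_i=\log_2\rho_i$. By the pigeonhole principle, some nonzero $\kappa\in\{-1,0,1\}^B$ on this group satisfies
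$$\Big|\sum_i\kappa_i\alpha_i\Big|\le\frac{BR}{2^B-1}\le\eta .$$
After a change of sign, $\kappa_{i^*}=1$ for some $i^*$.

Compute rationals $\tilde\alpha_i$ within $\eta/B$ of $\alpha_i$. For each candidate $i^*$, run the solver on the items $\pm\tilde\alpha_i$ with $i\ne i^*$, padded with zeros, and the interval $-\tilde\alpha_{i^*}+[-2\eta,2\eta]$. Here $E\le8B^2R\eta$. Each output gives a nonzero $\{-1,0,1\}$-vector $\kappa$, and the best of them satisfies
$$\Big|\sum_i\kappa_i\alpha_i\Big|\le3\eta+4BE\le C\eta .$$

Doing this in all groups of a block gives $h$ such values. Two of their $2^h$ subset sums differ by at most $hC\eta/(2^h-1)\le\eta/2$, and we again find them by sorting. The groups are disjoint, so the difference is a nonzero $\{-1,0,1\}$-vector on the block. Repeating this for all blocks and all $r$ vectors gives an $\eta/2$-calibration. The blocks are the same as before, so the instances do not grow from round to round.

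After $\nu+1$ rounds we have $\eta=2^{-\nu-2}/B$. For the given Subset Sum instance this gives $2E<1$, so the test decides it exactly. ∎

### 2.1 Overview of the reduction

We minimize the height $y$ and place a sequence of *stages* on the left side of the polygon. In each stage a walk splits into two routes, which meet again. For an example, up to a shear, take the graph of $\max\{0,\,2x-1,\,3x-3,\,5x-10\}$ and the routes
$$(0,0)\to(1,1)\to(4,10)\qquad\text{and}\qquad(0,0)\to(3,6)\to(4,10).$$
A small displacement of the start is multiplied by $1/2$ along the first route and by $2$ along the second. The ratio of these factors is the multiplier of the stage. Each route touches an edge that the other avoids, and shifting that edge adds a constant of our choice. After $N$ stages, the displacement is proportional to $F_{\rho,\beta}(\sigma)$. Such stages exist for arbitrary slopes, and rapidly growing edge lengths exclude all other routes.

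The last stage aims at the lowest vertex, which we protect by a *funnel* of nested truncations. A walk that is not aimed correctly loses a step at each truncation. Polygons with long circuit walks go back to Borgwardt, De Loera and Finhold [BDF16], and the idea of shielding the optimum with one is from [BNS25]. Our funnel works for any slopes.

For Theorem 7, the funnel tests whether the displacement is zero. For Theorem 6, a short edge at its bottom tests membership in an interval, and we nest $r$ copies of the whole gadget.

## 3 Formal construction and proofs

**Coordinates.** Choose two rows whose determinant has the largest absolute value $\Delta$, and change coordinates so that they become unit vectors. By Cramer's rule all entries now lie in $[-1,1]$. After a rotation by a multiple of $90^\circ$, at least $m/4$ rows describe inequalities $y\ge ex+\gamma_e$ with slope $e\in[-1,1]$. For any two rows $a,a'$ of the original matrix whose boundary lines now have slopes $e,e'$, we get
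$$|\det(a,a')|\le\Delta\,|e-e'|.\tag{1}$$

Put $M=\lfloor m/8\rfloor$, and list the $2M$ smallest slopes of these inequalities in increasing order. Apply a shear, which subtracts a constant from all slopes, so that the first $M$ become negative, the other $M$ become positive, and no circuit is horizontal. We call them the *left* and *right* slopes. Let $\Sigma$ be the finite set of slopes of all nonvertical circuits. We take $c=(0,-1)$.

**Regions and descents.** A *region* is an intersection of half-planes $y\ge ex+\gamma_e$ whose slopes come from the list, with at least one left and one right slope. A *walk* always means a monotone walk that may use every circuit of $A$, including those that are not edge directions of the region. It is *short* if it has at most $m$ steps.

The lines of the two unbounded edges of a region $U$ bound a cone containing $U$. A *descent* is a walk whose first step arrives from far above and heads for the apex of this cone, in a circuit direction. We identify descents that differ only in how high they start. There are then finitely many short descents.

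**Lemma 9.** *Let the right-hand sides of a region $U(\omega)$ depend continuously on $\omega\ge0$, with the cone fixed. The* shadow *of a descent in $U(\omega)$ is obtained by following its directions in $U(0)$, where an infeasible direction gives a step of length zero. As $\omega\to0$, the points of short descents converge uniformly to those of their shadows. If sets $X(\omega)$ shrink to a point $z$, then for small $\omega$ the shadow of every short descent ending in $X(\omega)$ ends at $z$. The same holds for walks from a common vertex in polygons $P(A,b(\omega))$.*

*Proof.* The step length from $x$ along $g$ is $\min\{(b_i-a_ix)/(a_ig):a_ig>0\}$, which is continuous in $(x,b)$. There are only finitely many short sequences of directions. ∎

**Lemma 10.** *Let $U$ be a region with lowest vertex $z$. Let $U'\subseteq U\setminus\{z\}$ be a region that agrees with $U$ outside a sufficiently small neighborhood of $z$. Then every short descent to the lowest vertex of $U'$ has a step that* aims at $z$*: the descent up to this step, with the step prolonged, is a descent in $U$ ending at $z$.*

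*Proof.* We may assume that $U\setminus U'$ and the lowest vertex of $U'$ lie in a neighborhood of $z$ that contains no other endpoint of a short descent in $U$. So some step of the given descent is not maximal in $U$. The first such step, when prolonged, ends in $U\setminus U'$, and hence at $z$. ∎

We will choose $O(m)$ positive *scale parameters*, each sufficiently large or sufficiently small compared with earlier ones. All right-hand sides will be linear forms in these parameters, with explicit coefficients of polynomial encoding length. The following observation accounts for all claims of efficiency.

**Observation 11 (∗).** *The scale parameters can be taken to be $\Omega,\Omega^2,\Omega^3,\dots$, assigned in order of magnitude, for an efficiently computable integer $\Omega$.*

### The stages

Let $\ell<\ell'$ be consecutive left slopes, and let $s=(0,0)$. A *chain* is the graph of a convex piecewise linear function obtained from $\max\{\ell x,\ell'x\}$ by appending edges on the right, with increasing left slopes. Its last edge is unbounded. A walk from $s$ in the epigraph of a chain moves to the right and reaches a later edge in each step. So there are finitely many such walks, and all are short.

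A *frame* consists of seven consecutive left slopes
$$g<e_0<p<e_1<e_2<q'<e_3 .$$
Let $q$ be the largest element of $\Sigma$ below $e_3$, so that $q\ge q'>e_2$. The *multiplier* of the frame is
$$\rho=\frac{(e_1-e_0)(e_1-p)(q-e_2)(e_3-e_2)}{(p-e_0)(e_2-e_1)^2(e_3-q)}>0.\tag{2}$$
Fix $N$ disjoint frames in increasing order, all above $\ell'$, with multipliers $\rho_1,\dots,\rho_N$.

**Lemma 12.** *There is a chain with points $v_0=s,v_1,\dots,v_N$ and the following properties. The $i$-th frame contributes edges $E_0,\dots,E_3$ of slopes $e_0,\dots,e_3$, whose relative interiors contain points $u,u_0,u_1,v_i$, respectively. The walks from $s$ to $v_N$ are exactly the $2^N$* routes*, indexed by $\sigma\in\{0,1\}^N$, that pass through stage $i$ by*
$$v_{i-1}\xrightarrow{\,g\,}u\xrightarrow{\,p\,}u_0\xrightarrow{\,e_2\,}v_i\quad(\sigma_i=0)\qquad\text{or}\qquad v_{i-1}\xrightarrow{\,g\,}u\xrightarrow{\,e_1\,}u_1\xrightarrow{\,q\,}v_i\quad(\sigma_i=1).$$
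*The arrows are labeled with the slopes of the steps.*

*Proof.* We append one edge at a time. At any moment, let $\mathcal L$ be the finite set of lines in circuit directions through points reachable from $s$.

Appending an edge does not change the walks that end strictly to the left of it. A step ending in the relative interior of the new edge starts strictly to the left of that edge, so it runs along a line of the previous set $\mathcal L$. Also, a point far enough along one line lies on no other line of $\mathcal L$.

Suppose the chain has been built up to $v_{i-1}$. Put
$$u=v_{i-1}+\theta(1,g),\qquad u_0=u+\theta'(1,p),\qquad u_1=u+\theta''(1,e_1),$$
where $\theta,\theta',\theta''$ are successively chosen large. Append $E_0,E_1,E_2$ through these three points.

The order of the slopes places the left endpoint of $E_0$ strictly between $v_{i-1}$ and $u$, and that of $E_1$ strictly between $u$ and $u_0$. The left endpoint of $E_2$ lies at horizontal distance
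$$\theta'(e_1-p)/(e_2-e_1)\tag{3}$$
to the left of $u_1$. For large $\theta''$ it is therefore to the right of $u_0$. By the previous paragraph, $u$ can be entered only from $v_{i-1}$, and $u_0$ and $u_1$ only from $u$.

Let $v_i$ be the intersection of the line of slope $e_2$ through $u_0$ with the line of slope $q$ through $u_1$. Explicitly,
$$v_i=u_1+\frac{(e_2-e_1)\theta''-(e_2-p)\theta'}{q-e_2}\,(1,q).$$
Append $E_3$ through $v_i$. Since $e_2<q<e_3$, its left endpoint lies strictly between $u_1$ and $v_i$. Both claimed ways through the stage now exist.

It remains to show that, for large $\theta''$, every step into $v_i$ starts at $u_0$ or $u_1$.

*Case 1: the step starts strictly to the left of $E_2$.* Then it runs along a line of the set $\mathcal L$ of the chain ending with $E_1$. This set does not depend on $\theta''$. As $\theta''\to\infty$, the point $v_i$ moves to infinity along the line of slope $e_2$ through $u_0$. So the step runs along that line and starts at $u_0$.

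*Case 2: the step starts on $E_2$.* Its slope belongs to $\Sigma$ and is less than $e_3$, so it is at most $q$. The slope towards $v_i$ increases as the starting point moves right along $E_2$. Hence the step starts at $u_1$ or to its left. By (3), the distance from its start to $u_1$ is bounded independently of $\theta''$. Its slope therefore tends to $q$ as $\theta''\to\infty$. Since $\Sigma$ is finite, the slope equals $q$, and the step starts at $u_1$. ∎

Let $e_*$ be the slope of the last edge of this chain.

**Lemma 13.** *Given $\beta$, one can shift the edges $E_1,E_2$ of each stage by fixed multiples of $\omega$ so that, for small $\omega>0$, the directions of every route $\sigma$ lead from $s$ to $v_N+\omega F_{\rho,\beta}(\sigma)(1,e_*)$.*

*Proof.* For small shifts, each route meets the same edges as before. A step of slope $a$ from the line $y=ex+\gamma$ to the line $y=e'x+\gamma'$ changes the abscissa by the map
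$$x\longmapsto\frac{(e-a)x+\gamma-\gamma'}{e'-a}.$$
Between $E_0$ and $E_3$, the two options therefore multiply a displacement by
$$\frac{(p-e_0)(e_2-e_1)}{(e_1-p)(e_3-e_2)}\qquad\text{and}\qquad\frac{(e_1-e_0)(q-e_2)}{(e_2-e_1)(e_3-q)}.$$
The second factor divided by the first is (2).

Raising $E_1$ by one unit affects only option $0$, and adds $\frac{e_2-p}{(e_1-p)(e_3-e_2)}\neq0$ to its result. Raising $E_2$ by one unit affects only option $1$, and adds $\frac{q-e_1}{(e_2-e_1)(e_3-q)}\neq0$.

So the horizontal displacements $\xi_i$ from $v_i$ satisfy $\xi_0=0$ and
$$\xi_i=\lambda_i\rho_i^{\sigma_i}\xi_{i-1}+\zeta_{i,\sigma_i},$$
where $\lambda_i\ne0$ depends only on the slopes and the $\zeta_{i,0},\zeta_{i,1}$ are free. Choose $\zeta_{i,x}=\omega\beta_{i,x}/\prod_{j>i}\lambda_j$. ∎

### The funnel

Choose further left slopes $g_*<f_0<\dots<f_K$ above $e_*$, and right slopes $f'_0>\dots>f'_K$. Let $\Lambda$ be the line of slope $g_*$ through $v_N$, and put $z_0=v_N+\Theta(1,g_*)$. Intersect the epigraph of the chain with the half-planes of slopes $f_0$ and $f'_0$ whose boundaries pass through $z_0$. The result is a region $U_0$ with lowest vertex $z_0$.

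**Lemma 14.** *For large $\Theta$, the descents in $U_0$ ending at $v_N$ are exactly those that slide down the left unbounded edge to $s$ and then follow a route.*

*Proof.* The apex of the cone of $U_0$ lies on the line $y=\ell x$, and its distance from $s$ tends to infinity with $\Theta$. Hence so does the distance from $s$ to any other circuit line through the apex. A first step along such a line ends on the boundary between $s$ and $z_0$, far from $s$, and therefore below $v_N$. So a descent to $v_N$ must begin by sliding to $s$.

A step to the right unbounded edge from the boundary between $s$ and $v_N$ covers a horizontal distance of at least $\Theta$. No circuit is horizontal, so for large $\Theta$ this step also ends below $v_N$. The descent thus stays on the chain, and Lemma 12 applies. ∎

For $j=1,\dots,K$, put $z_j=z_{j-1}-\delta_j(1,g_*)$ with $\delta_j>0$ sufficiently small. This point lies on $\Lambda$, in the interior of $U_{j-1}$. Obtain $U_j$ from $U_{j-1}$ by adding the half-planes of slopes $f_j$ and $f'_j$ through $z_j$. They remove only points within distance $O(\delta_j)$ of $z_{j-1}$, and $z_j$ is the new lowest vertex.

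**Lemma 15.** *Every descent in $U_j$ that reaches $z_j$ in at most $j$ steps takes its last step from $v_N$. This remains true if the small shifts of Lemma 13 are applied to $U_0$ before the $\delta_j$ are chosen.*

*Proof.* For $j=0$ there is no such descent. For $j\ge1$, Lemma 10 gives a step, say the $i$-th, that aims at $z_{j-1}$.

If $i<j$, then by induction this step starts at $v_N$. It runs along $\Lambda$, so in $U_j$ it ends at $z_j$ and is the last step.

If $i=j$, the step ends at $z_j$ and aims at $z_{j-1}$, so it again runs along $\Lambda$. It is not the first step, because the cone contains no ray of slope $g_*$. It therefore starts at the other boundary point of $\Lambda$, which is $v_N$. ∎

### Testing an interval

Put $k=3N+2$ and $K=k$, and construct $U_K$ without any shifts. Choose one more left slope $f_*>f_K$ and one more right slope $f'_*<f'_K$.

For small $\omega>0$, the half-plane of slope $f_*$ through $z_K-\omega(1,g_*)$ cuts off $z_K$ and creates an edge $W$. This edge scales with $\omega$ about $z_K$, and $\Lambda$ crosses its relative interior. So there are rationals $w_-<0<w_+$, depending only on the slopes, such that the step of slope $g_*$ from $v_N+\omega\xi(1,e_*)$ ends on $W$ exactly when $\xi\in[w_-,w_+]$.

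Let $(\beta,I)$ be a $\rho$-query. Let $D$ be a common denominator of the endpoints of $I$ and all values of $F_{\rho,\beta}$. The product of the denominators in $\rho$, $\beta$ and $I$ will do. Let $\phi$ be the increasing affine map from $I+[-\frac1{2D},\frac1{2D}]$ onto $[w_-,w_+]$.

We have $\phi\circ F_{\rho,\beta}=F_{\rho,\hat\beta}$, where $\hat\beta$ arises by scaling $\beta$ and adding a constant to both entries of the last stage. If the query is positive, some value of $F_{\rho,\hat\beta}$ lies in $(w_-,w_+)$. If it is negative, no value lies in $[w_-,w_+]$.

Let $U(\omega)$ be $U_K$ with the edge $W$ and the shifts of Lemma 13 for $\hat\beta$, where $\omega$ is sufficiently small. Its lowest vertex $z'$ is the right endpoint of $W$. Finally, add the half-plane of slope $f'_*$ through the point $t=z'-\omega'(1,f_*)$ of $W$, with $\omega'>0$ sufficiently small. We call the resulting region the *gadget* of the query. Its lowest vertex is $t$.

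**Lemma 16.** *If the query is positive, the gadget has a descent to $t$ with $k+1$ steps. It first slides to $s$, ends by sliding along $W$, and otherwise stops only in relative interiors of edges. If the query is negative, every descent to $t$ has at least $k+2$ steps.*

*Proof.* In the positive case, slide to $s$ and follow a route whose value lies in $(w_-,w_+)$. Then step to $W$ with slope $g_*$ and slide to $t$.

Conversely, consider a descent to $t$ with at most $k+1$ steps. By Lemma 10, one of its steps aims at $z'$. If that step is among the first $k$, we obtain a descent in $U(\omega)$ with at most $k$ steps that ends on $W$. Otherwise it is step $k+1$. It then runs along the line through $t$ and $z'$, so it starts on $W$, and we reach the same conclusion.

By Lemma 9, the shadow of this shorter descent in $U(0)=U_K$ ends at $z_K$. By Lemmas 15 and 14, its nonzero steps consist of the slide to $s$, a route $\sigma$, and the step along $\Lambda$. These are already $k$ steps, so there are no steps of length zero. The descent in $U(\omega)$ thus uses exactly these directions. As it ends on $W$, we have $F_{\rho,\hat\beta}(\sigma)\in[w_-,w_+]$, and the query is positive. ∎

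### From regions to polygons

It remains to add the rows of $A$ that do not yet define edges. Call a boundary point of a region *clean* if it lies in the relative interior of an edge, or is a vertex whose two slopes are consecutive in our list.

**Lemma 17.** *Let $U$ be a region in which every defining half-plane contributes an edge. Let $s$ be a clean vertex, and suppose the lowest vertex $t$ is clean. There is an irredundant $b$ such that $P=P(A,b)$ has $s$ as a vertex and $t$ as its unique lowest point, and*

1. *every short walk in $U$ from $s$ that stops only at clean points is a walk in $P$;*
2. *$d^P_c(s)$ is at least the length of a shortest walk from $s$ to $t$ in $U$.*

*Proof.* Cut $U$ horizontally above $s$ to obtain a polygon $Q$. Call the rows defining $U$ *used*, and let $b^\circ$ be as in Observation 5. Obtain $Q_\eta$ from $Q$ by subtracting $\eta b^\circ_i$ from the right-hand side of every used row $i$. For small $\eta$, this preserves all edges of $Q$. Put
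$$b_i(\eta)=\max_{x\in Q_\eta}a_ix+\eta b^\circ_i .$$
For small $\eta>0$ this vector is irredundant, and the used rows keep their original right-hand sides.

We have $Q\subseteq P(A,b(0))\subseteq U$, so these three sets agree up to the height of the cut. At a clean point below that height, the normal cone of $Q$ contains no unused row. All unused inequalities are therefore strict there at $\eta=0$, and remain so for small $\eta$. This proves the claims about $s$ and $t$, as well as item 1.

A shortest walk in $P$ is short, because a monotone edge path is available. By Lemma 9 its shadow leads from $s$ to $t$ in $P(A,b(0))$, and hence in $U$. This proves item 2. ∎

*Proof of Theorem 6.* We build gadgets $G_1,\dots,G_r$ for the $r$ queries. The slopes $\ell,f'_0$ of the unbounded edges of $G_{j+1}$ are the slopes $f_*,f'_*$ at the lowest vertex of $G_j$. Apart from the slopes of its unbounded edges, a gadget needs $10N+6$ left slopes and $3N+3$ right slopes.

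We use the $1+r(10N+6)$ largest left slopes in increasing order, and the $1+r(3N+3)$ smallest right slopes in decreasing order. This is possible because $M\ge25rN$. The allocation does not depend on the queries, and it defines the vectors $\rho^{(j)}$ through (2).

Put $H_1=G_1$. To obtain $H_{j+1}$, scale $G_{j+1}$ by a sufficiently small factor, translate the apex of its cone to the lowest vertex $t_j$ of $H_j$, and intersect with $H_j$. This changes $H_j$ only near $t_j$. Let $s$ be the starting vertex of $G_1$.

Suppose all queries are positive. The final slide of each descent in Lemma 16 now serves as the first slide of the next one. We obtain a walk of length $rk$ from $s$ to $t_r$ in $H_r$. By the allocation of slopes, it stops only at clean points.

Suppose all queries are negative. We claim that every descent to $t_j$ in $H_j$ has at least $1+j(k+1)$ steps. As $1+r(k+1)\le m$, it is enough to consider short descents. For $j=1$ the claim is Lemma 16.

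A short descent to $t_{j+1}$ has a step aiming at $t_j$, by Lemma 10. By induction, the index of this step is at least $1+j(k+1)$. From this step onwards we have a descent in the copy of $G_{j+1}$. By Lemma 16, at least $k+1$ further steps follow, which proves the claim.

Prepending the slide to $s$ turns a walk from $s$ into a descent. Thus every walk from $s$ to $t_r$ has at least $r(k+1)$ steps. Lemma 17 and Observation 11 complete the proof. ∎

*Proof of Theorem 7.* Taking $\gamma$ small, we may assume that $m$ is large. Put $K=\lfloor M/2\rfloor-1\ge m/20$. Let $\ell,\ell'$ be the two smallest left slopes. Reserve the $K+2$ largest left slopes for $g_*,f_0,\dots,f_K$, and the $K+1$ smallest right slopes for $f'_0,\dots,f'_K$.

The remaining left slopes contain $T\ge m/120$ disjoint frames. They lie in an interval of length $2$, so at least half of the frames satisfy $e_3-g\le4/T$.

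In (2), each slope occurs equally often in the numerator and the denominator. We may therefore replace every difference of slopes by the absolute determinant of the corresponding rows of $A$. By (1), the multiplier of each of these frames is then determined by seven positive integers, each at most
$$Y=4\Delta/T\le480\,m^{1/8}.$$
Hence at least $T/(2Y^7)\ge\gamma m^{1/8}$ frames share the same multiplier. Choose $N$ of them and build $U_0$. Apply the shifts of Lemma 13 for $\beta$, with $\omega$ small, and only then add the $K$ truncations of the funnel.

If $F_{\rho,\beta}(\sigma)=0$, route $\sigma$ still ends at $v_N$, and one more step reaches $z_K$. This walk has $3N+1$ steps and stops only at clean points.

Conversely, suppose that a walk from $s$ reaches $z_K$ in fewer than $K$ steps. Prepend the slide to $s$. By Lemma 15, the resulting descent visits $v_N$. By Lemmas 9 and 14, the shadow of its part up to $v_N$ in the unshifted $U_0$ is the slide followed by a route $\sigma$, possibly with steps of length zero inserted.

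Such steps cannot occur. Near $s$ the two regions coincide. Each later point of the shadow lies in the relative interior of an edge, and the actual point lies in the relative interior of the corresponding edge. So the same directions are feasible at both points.

The walk therefore follows the directions of route $\sigma$ and arrives at $v_N$. By Lemma 13, $F_{\rho,\beta}(\sigma)=0$. Lemma 17 and Observation 11 again complete the proof. ∎

## 4 Concluding remarks

The proof of Theorem 1 uses constructibility only to obtain $A_n$. Take any sequence of admissible matrices in fixed dimension $d\ge2$, with at least $n$ rows and encoding length polynomial in $n$. If unlimited preprocessing of $A_n$, with output of polynomial size, made the problem solvable in polynomial time, the same proof would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For general matrices we have proved only an additive gap. The multiplicative gap of Theorem 2 rests on exact relations between multipliers, and calibration provides only approximate ones. We do not know whether some two-column matrix family admits a polynomial-time $m^{1-\varepsilon}$-approximation.

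## A Missing proofs

*Proof of Observation 5.* Consider the linear system in $b^\circ$ and points $x_1,\dots,x_m$ given by $a_ix_i=b^\circ_i$ and $a_jx_i\le b^\circ_j-1$ for $j\ne i$. No two rows have the same direction, so a large multiple of $b^\circ_i=\|a_i\|$, $x_i=a_i/\|a_i\|$ solves it. Linear programming finds a rational solution. The average of the $x_i$ is an interior point of $P(A,b^\circ)$, and $x_i$ shows that row $i$ defines a facet.

For the second claim, the new polytope contains $Q+\eta P(A,b^\circ)$. Each inequality is tight on a translate of a facet of $\eta P(A,b^\circ)$ inside this sum. ∎

*Proof of Observation 11.* Fix the directions of a short walk or descent, and an inequality that stops each step. Its points are then linear forms in the scale parameters. Their coefficients have polynomial encoding length, since each step increases the length of a common denominator, and of the numerators, by a polynomial additive amount.

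Every property used in Section 3 concerns which inequalities define edges, which short sequences of steps are walks, and where those walks stop. All of these are decided by the signs of linear forms in the parameters. After clearing denominators, the coefficients are integers bounded in absolute value by a computable number $H$ with polynomially many bits.

If each parameter is at least $H+2$ times the next smaller one, the sign of such a form is that of its leading nonzero coefficient. All such choices are thus equivalent. They include the successive choices made in Section 3, as well as the powers of $\Omega=H+2$. ∎

*Proof of Lemma 3.* For $d=2$ there is nothing to prove. We use the theorem of Payne and Wood [PW14] that every set of $n$ non-collinear points in the real plane contains a point lying on at least $n/37$ of the lines spanned by the set. By generic projection, it also holds in real projective spaces of higher dimension.

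The rows of $A$ give at least $m/2$ distinct points spanning projective $(d-1)$-space. Apply the theorem, project from the point it provides, and repeat, $d-2$ times in total. We obtain a subspace $V$ spanned by $d-2$ independent rows such that the nonzero restrictions of the rows to the plane $Z=V^\perp$ have at least $m/(2\cdot37^{d-2})$ directions. We can find $V$ by trying all choices. Let $\bar A$ have one row $\bar a_j$ for each of these directions. It is admissible.

Take $b^\circ$ from Observation 5. The inequalities $a_ix\le b^\circ_i$ with $a_i\in V$ define a polyhedron whose minimal faces are translates of $Z$. Translate so that one of them is $Z$. Then $b^\circ_i\ge0$ whenever $a_i\in V$. Moreover, the rows indexed by $J=\{i:a_i\in V,\ b_i^\circ=0\}$ span $V$.

For $a_i\notin V$, write $a_i|_Z=\mu_i\bar a_{j(i)}$ with $\mu_i>0$. Put $\gamma_j=\min\{b^\circ_i/\mu_i:j(i)=j\}$. Given an irredundant $\bar b$, define
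$$Q_\eta=\{x\in Z:\ \bar a_jx\le\bar b_j-\eta\gamma_j\text{ for all }j\},\qquad b_i=\max_{x\in Q_\eta}a_ix+\eta b^\circ_i .$$
Choose $\eta>0$ of polynomial encoding length so small that every inequality of $Q_\eta$ still defines an edge. By Observation 5, $b$ is irredundant. The face of $P=P(A,b)$ on which the rows in $J$ are tight is $P\cap Z$. By the choice of the $\gamma_j$, this face equals $P(\bar A,\bar b)$.

The circuits of $A$ that lie in $Z$ are exactly the circuits of $\bar A$. Any other circuit $g$ that is feasible at a point of the face satisfies $\sum_{i\in J}a_ig<0$. Extend the planar objective $\bar c$ linearly to $\mathbb R^d$, and put $c=\bar c+\mu\sum_{i\in J}a_i$. By enumerating the circuits, we can choose $\mu$ so large that all these other circuits strictly decrease $c$.

Monotone walks starting in the face are then exactly those of the polygon. Every edge direction of $P$ is a circuit, so every edge leaving the optimum of the polygon strictly decreases $c$. That vertex is therefore the unique optimum of $P$. ∎
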